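# Finding a Minimum-Area Rectangle Enclosing a Randomly Deformed Projection of a Higher-Dimensional Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many convex programs must be solved to enclose the planar projection $K$ of a compact convex set in a rectangle whose area is within a factor $1+\epsilon$ of the minimum. In the worst case the answer is of order $\epsilon^{-1/2}$. Let $K$ be arbitrary with nonempty interior, and let $T$ be the $2\times2$ identity matrix plus independent uniform noise of small amplitude $\sigma$. We show that a bisection method solves the problem for $TK$ with $O(\sigma^{-1}\log^{3/2}(2+\sigma/\sqrt\epsilon))$ convex programs on the average. For $\epsilon\le\sigma^2$ this is optimal, up to the square root of the logarithm, among methods that access the set only by linear optimization. For every rational polytope, the deformed problem is solved exactly in expected time polynomial in the input length and linear in $1/\sigma$, when $T$ is rounded to sufficiently many bits. Without the deformation, the exact problem is NP-hard.

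**Keywords** global minimization, enclosing rectangle, successive underestimation, smoothed analysis, computational geometry

## 1 Introduction

This paper concerns the smallest rectangle that contains the projection $K\subset R^2$ of a compact convex set $D\subset R^n$. We assume that $K$ has an interior point. Kuno [11] posed this extension of a problem of Freeman and Shapiro [8] and gave two algorithms. For a general convex set, his underestimation method reaches any positive tolerance in finitely many steps. For a polytope, his parametric simplex method is exact, and it is polynomial on the average over randomly generated linear systems.

Later work yields better guarantees in both cases. An $\epsilon$-kernel of $K$ can be built from $O(\epsilon^{-1/2})$ convex programs [1,2], and rotating calipers [16] then give an orientation with relative error $O(\epsilon)$. For polytopes, the expected number of vertices of $K$ is polynomial when all constraints receive Gaussian noise [9,15]. Perturbing only the objectives suffices for lattice polytopes with small coordinates [10], whereas perturbing one objective does not suffice in general [6].

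These approaches trace or approximate the whole boundary of $K$. We show that after a very weak perturbation most of the boundary can be ignored. The perturbed instance is $TK$, where

$$T=\mathrm{Id}+E,\qquad E_{11},E_{12},E_{21},E_{22}\ \text{ independent and uniform on }[-\sigma,\sigma]. \tag{1.1}$$

Throughout, $0<\sigma\le\sigma_0$ for a small absolute constant $\sigma_0$. Only four numbers are random, whatever the size of $D$, and they do not simplify the projection. For example, there are polytopes with $2n$ facets for which $K$ has $2^n$ vertices [3]. Then $TK$ also has $2^n$ vertices, and the parametric simplex method visits all of them.

Section 2 treats convex sets. We give an algorithm that never needs more than $O(\epsilon^{-1/2})$ convex programs, which is the known order. Our main result, Theorem 2.7, is that on $TK$ it needs only

$$O\big(\sigma^{-1}\log^{3/2}(2+\sigma/\sqrt\epsilon)\big)$$

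of them on the average. The constant is absolute, and no smoothness, bound on the aspect ratio or uniqueness of the optimum is assumed. Theorem 2.8 gives the lower bound $\Omega(\sigma^{-1}\log(1+\sigma/\sqrt\epsilon))$, for small $\epsilon$, for all methods that access the set only by linear optimization.

Section 3 treats polytopes with integer data of length $L$. With $T$ rounded to $\Theta(L)$ bits, an exact optimum for $TK$ is found with $O(\sigma^{-1}L^{3/2})$ linear programs on the average. We also prove that the unperturbed problem is NP-hard. Section 4 comments on the scope of these results.

## 2 Minimum-Area Rectangle for the Projection of a Convex Set

### 2.1 Formulation of the problem

A *subproblem* is the convex program

$$\mathrm{P}(\xi)\ \left|\ \begin{array}{ll}\text{maximize}&\xi\cdot x\\ \text{subject to}&(x,y)\in D,\end{array}\right.$$

where $0\ne\xi\in R^2$, $x\in R^2$ and $y\in R^{n-2}$. As in [11], we assume that an optimal $x$ is returned, and we count subproblems. Maximizing $\xi\cdot x$ over $TK$ amounts to solving $\mathrm P(T^\top\xi)$.

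Let $Z=K-K$ and $w(\xi)=\max\{\xi\cdot z\mid z\in Z\}$. The subproblems $\mathrm P(\pm\xi)$ give a maximizer $z(\xi)$, and we fix one for each $\xi$. Since $Z=-Z$, we have $|\xi\cdot z|\le w(\xi)$ for all $z\in Z$.

Write $e(\theta)=(\cos\theta,\sin\theta)$, and let $J$ be the rotation by $\pi/2$. The circumscribed rectangle of orientation $\theta$ has area

$$A(\theta)=A_K(\theta)=w(e(\theta))\,w(Je(\theta)).$$

This function has period $\pi/2$. Let $A^*$ be its minimum. For $0<\epsilon\le1$, an enclosing rectangle is *$\epsilon$-optimal* if its area is at most $(1+\epsilon)A^*$.

For $\delta>0$, let $N_K(\delta)$ be the least number of closed intervals of length $\delta$ that cover

$$\{\theta\in[0,\pi]\mid \log A(\theta)\le\log A^*+\delta^2\}.$$

Clearly

$$1\le N_K(\delta)\le\lceil\pi/\delta\rceil. \tag{2.1}$$

The letter $C$ denotes absolute constants that may change from line to line. The letters $c_1,c_2,\dots$ denote fixed absolute constants.

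### 2.2 Underestimating function of the area

We start from an approximate diameter, as in [5], and then underestimate by parabolas, as in [7]. The curvature of the parabolas will not depend on the shape of $K$.

Let $z_0$ be the longer of $z(e(0))$ and $z(e(\pi/2))$, and let $\theta_0$ be its polar angle. Put $\xi(\lambda)=z_0+\lambda Jz_0$ and

$$G(\lambda)=\frac{w(\xi(\lambda))\,w(J\xi(\lambda))}{\|\xi(\lambda)\|^2}=A(\theta_0+\arctan\lambda),$$

$$G_0=G(0),\qquad \mu=\min\{1,\ 2G_0/\|z_0\|^2\}.$$

For $a\in[-\mu,\mu]$, let $z_1=z(\xi(a))$, $z_2=z(J\xi(a))$ and

$$g_a(\lambda)=\frac{(\xi(\lambda)\cdot z_1)(J\xi(\lambda)\cdot z_2)}{\|\xi(\lambda)\|^2}.$$

Then $g_a\le G$, with equality at $a$. We normalize by

$$\varphi(\lambda)=\frac{G(\lambda)}{14G_0},\qquad \psi(a)=\frac{g_a'(a)}{14G_0},\qquad\varphi^*=\frac{A^*}{14G_0}.$$

Four subproblems determine $\varphi(a)$ and $\psi(a)$.

**Lemma 2.1** *The minimum of $\varphi$ on $[-\mu,\mu]$ is $\varphi^*$, and $\varphi^*\ge1/42$. For $a,\lambda\in[-\mu,\mu]$ we have $\mu|\psi(a)|\le2/7$ and*

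$$\varphi(\lambda)\ge\varphi(a)+\psi(a)(\lambda-a)-(\lambda-a)^2. \tag{2.2}$$

*Proof* Let $\Delta=\max_{z\in Z}\|z\|$. Each coordinate of a point of $Z$ is at most $\|z_0\|$ in absolute value. Hence $\Delta^2\le2\|z_0\|^2$ and $\mu\Delta^2\le4G_0$.

The set $K$ contains a translate of the segment $[0,z_0]$ and has width $\omega=w(Je(\theta_0))$ across it. Thus $A^*\ge\operatorname{area}K\ge\|z_0\|\omega/2$. It follows that $G_0\le\Delta\omega\le3A^*$, so $\varphi^*\ge1/42$.

By periodicity, $G$ attains $A^*$ on $[-1,1]$. On this interval

$$G(\lambda)\ge\frac{|\xi(\lambda)\cdot z_0|\,|J\xi(\lambda)\cdot z_0|}{\|\xi(\lambda)\|^2}\ge\frac{\|z_0\|^2|\lambda|}{2},$$

so every minimizer in $[-1,1]$ lies in $[-\mu,\mu]$.

The function $A$ is the maximum of the functions $(e(\theta)\cdot z)(Je(\theta)\cdot z')$ over $z,z'\in Z$. Their derivatives are bounded in absolute value by $\|z\|\|z'\|$. So $A$ is $\Delta^2$-Lipschitz, and $G(a)\le G_0+\mu\Delta^2\le5G_0$.

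Now let $e=\xi(a)/\|\xi(a)\|$ and $h=\arctan\lambda-\arctan a$. Expanding the product gives

$$g_a(\lambda)=G(a)\cos^2h+B\sin h\cos h-B'\sin^2h,$$

where

$$B=(Je\cdot z_1)(Je\cdot z_2)-(e\cdot z_1)(e\cdot z_2),\qquad B'=(Je\cdot z_1)(e\cdot z_2).$$

Here $|B|\le\Delta^2$ and $|B'|\le w(Je)w(e)=G(a)$. Since $g_a'(a)=B/(1+a^2)$, we get $\mu|\psi(a)|\le2/7$. Moreover $\sin^2h\le(\lambda-a)^2$ and

$$\sin h\cos h=\frac{\lambda-a}{1+a^2}-\frac{\lambda(\lambda-a)^2}{(1+a^2)(1+\lambda^2)}.$$

Therefore

$$G(\lambda)\ge G(a)+g_a'(a)(\lambda-a)-\big(2G(a)+\mu\Delta^2\big)(\lambda-a)^2.$$

The last coefficient is at most $14G_0$, which proves (2.2). □

Adding (2.2) at two points gives

$$\psi(b)\ge\psi(a)-2(b-a)\qquad(a\le b). \tag{2.3}$$

For an interval $I=[a,b]\subset[-\mu,\mu]$ of length $\ell$, define

$$S(I)=\max\{0,\min\{-\psi(a),\psi(b)\}\},\qquad\gamma(I)=S(I)\ell+\ell^2,$$

$$U(I)=\min\{\varphi(a),\varphi(b)\}-\gamma(I).$$

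Either $-\psi(a)\le S(I)$ or $\psi(b)\le S(I)$. Applying (2.2) at the corresponding endpoint shows that $U(I)\le\varphi$ on $I$. Lemma 2.1 also gives $\gamma(I)<5$.

### 2.3 Bisection method for an $\epsilon$-optimal rectangle

**Algorithm A**

**Step 1** Compute $z_0$, $G_0$ and $\mu$. Start a list with the single interval $[-\mu,\mu]$.

**Step 2** Select an interval $I$ of the list with the least $U(I)$. If $\gamma(I)>\epsilon/42$, replace it by its two halves and repeat Step 2.

**Step 3** Let $\lambda$ be an endpoint of $I$ with the smaller value of $\varphi$. Return the circumscribed rectangle with normals $\pm\xi(\lambda)$ and $\pm J\xi(\lambda)$. □

Call an interval *dyadic* if it arises from $[-\mu,\mu]$ by repeated halving. Put

$$H_K(\epsilon)=\sum_{k\ge0,\ 2^{-k}\ge\sqrt\epsilon}N_K(2^{-k}).$$

Sums of covering numbers of near-optimal sets are a familiar measure of work in Lipschitz optimization; see [4]. Here the corners of $\varphi$ require an extra argument, because at a corner $\gamma(I)$ can be much larger than $\ell^2$.

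**Lemma 2.2** *At most $CH_K(\epsilon)$ dyadic intervals satisfy $U(I)\le\varphi^*$ and $\gamma(I)>\epsilon/42$.*

*Proof* Assign such an interval to the class $\delta\in\{4,2,1,\frac12,\dots\}$ for which $\delta^2/4<\gamma(I)\le\delta^2$. Its length is then at most $\delta$, and $8\delta>\sqrt\epsilon$.

We claim that a window of length $3\delta$ contains at most $C$ intervals of class $\delta$. This is clear for those of length at least $\delta/16$. Each of the others has $S(I)\ell>63\delta^2/256$, and hence $S(I)>3\delta$.

Suppose that two of these short intervals are $[a,b]$ and $[a',b']$ with $b\le a'$. Then $\psi(b)>3\delta$ and $\psi(a')<-3\delta$, contrary to (2.3). So the short intervals in the window are nested. If $I'\subset I$ are two of them, with lengths $\ell'$ and $\ell$, then (2.3) gives $S(I')\le S(I)+2\ell$. Hence

$$\gamma(I)/4<\gamma(I')\le(S(I)+3\ell)\ell'\le3\gamma(I)\ell'/\ell.$$

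Thus $\ell'>\ell/12$, and there are at most four short intervals. This proves the claim.

Every interval of class $\delta$ has an endpoint in

$$X=\{\lambda\in[-\mu,\mu]\mid\varphi(\lambda)\le\varphi^*+\delta^2\}.$$

On $X$ we have $\log(G/A^*)\le42\delta^2\le(8\delta)^2$. The tangent function is 2-Lipschitz on $[-\pi/4,\pi/4]$, and $A$ has period $\pi/2$. So $X$ is covered by $16N_K(8\delta)$ intervals of length $\delta$. Enlarging each to a concentric window of length $3\delta$, we see that the class has at most $CN_K(8\delta)$ members. Sum over the classes. The five classes with $8\delta>1$ contribute at most $C$, by (2.1). □

**Theorem 2.3** *Algorithm A returns an $\epsilon$-optimal rectangle after at most $CH_K(\epsilon)=O(\epsilon^{-1/2})$ subproblems.*

*Proof* The list always covers $[-\mu,\mu]$, so the selected interval satisfies $U(I)\le\varphi^*$. Lemma 2.2 therefore bounds the number of bisections, and each costs four subproblems. By (2.1), $H_K(\epsilon)=O(\epsilon^{-1/2})$. At termination,

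$$\varphi(\lambda)=U(I)+\gamma(I)\le\varphi^*+\epsilon/42\le(1+\epsilon)\varphi^*.\qquad\square$$

### 2.4 Area function of the deformed set

A rectangle around $TK$ is the image of a parallelogram around $K$. We describe these parallelograms by one function that does not depend on $T$. In this subsection and the next, $w$ and $z$ refer to the undeformed set $K$. For $|\beta-\alpha|<\pi/2$, let

$$\Phi(\alpha,\beta)=\log w(e(\alpha))+\log w(Je(\beta))-\log\cos(\beta-\alpha).$$

This function is locally Lipschitz.

Write $T^\top e(\theta)=r_1e(\alpha)$ and $T^\top Je(\theta)=r_2Je(\beta)$ with $r_1,r_2>0$. Taking determinants gives $\det T=r_1r_2\cos(\beta-\alpha)$, and so

$$\log A_{TK}(\theta)=\log\det T+\Phi(\alpha,\beta). \tag{2.4}$$

Since $T^\top J=(\det T)JT^{-1}$, the vector $e(\beta)$ is a positive multiple of $Qe(\alpha)$, where $Q=(T^\top T)^{-1}$.

For any positive definite $Q$, let $\beta_Q(\alpha)$ be the polar angle of $Qe(\alpha)$ that lies within $\pi/2$ of $\alpha$. Put

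$$F_Q(\alpha)=\Phi(\alpha,\beta_Q(\alpha)),\qquad m_Q=\min_\alpha F_Q(\alpha).$$

The function $F_Q$ has period $\pi$ and is unchanged when $Q$ is scaled. Our problem is now to minimize the fixed function $\Phi$ along the random curve $\beta=\beta_Q(\alpha)$.

The next lemma provides a Lipschitz substitute for the discontinuous derivative $\partial_\beta\Phi$. It uses Minty's parametrization of a monotone graph [13].

**Lemma 2.4** *There is a function $\rho:R^2\to R$ with the following properties.*

*(i) $|\rho(\alpha,\beta)-\rho(\alpha',\beta')|\le|\alpha-\alpha'|+|\beta-\beta'|$.*

*(ii) $\rho(\alpha,\beta)-\beta$ depends only on $\alpha+\beta$.*

*(iii) Let $\rho=\rho(\alpha,\beta)$. For almost every $\beta'$ with $|\beta'-\alpha|<\pi/2$,*

$$\begin{aligned}\partial_\beta\Phi(\alpha,\beta')&\ge\rho&&\text{if }\rho>0\text{ and }\beta'>\beta-\rho,\\ \partial_\beta\Phi(\alpha,\beta')&\le\rho&&\text{if }\rho<0\text{ and }\beta'<\beta-\rho.\end{aligned}$$

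*Proof* Write $z(Je(\beta))$ as a positive multiple of $Je(p(\beta))$, with $|p(\beta)-\beta|<\pi/2$. The function $p$ is nondecreasing. Indeed, suppose that $\beta<\beta'$ and $p'=p(\beta')<p=p(\beta)$. Then both $p$ and $p'$ are within $\pi/2$ of both $\beta$ and $\beta'$. Multiplying the optimality inequalities of the two maximizers gives

$$0\le\cos(p-\beta)\cos(p'-\beta')-\cos(p'-\beta)\cos(p-\beta')=\sin(p'-p)\sin(\beta'-\beta).$$

The right side is negative, a contradiction.

Wherever $\log w(Je(\beta))$ is differentiable, its derivative is $\tan(p(\beta)-\beta)$. Hence, almost everywhere,

$$\partial_\beta\Phi(\alpha,\beta')=\tan(p(\beta')-\beta')-\tan(\alpha-\beta'). \tag{2.5}$$

By the mean value theorem, this equals $p(\beta')-\alpha$ times a factor of at least one.

Let $r(y)=\sup\{\beta\mid\beta+p(\beta)\le y\}$. The function $\beta+p(\beta)$ increases at rate at least one, so $r$ is finite, nondecreasing and 1-Lipschitz. Define

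$$\rho(\alpha,\beta)=\beta-r(\alpha+\beta).$$

Properties (i) and (ii) follow at once.

If $\beta-\rho<\beta''\le\beta'$, then $p(\beta')\ge p(\beta'')>\alpha+\beta-\beta''$. Letting $\beta''$ decrease to $\beta-\rho$ gives $p(\beta')-\alpha\ge\rho$. In the same way, $\beta'<\beta-\rho$ gives $p(\beta')-\alpha\le\rho$. Now (iii) follows from (2.5). □

We also need coordinates in which the random curve turns about one of its points. Fix an angle $a$. In the basis $e(a),Je(a)$, write $Q$ as a positive multiple of $\begin{pmatrix}1&s\\ s&t\end{pmatrix}$. Then, for $|h|\le1/4$ and $|s|\le1$,

$$\beta_Q(a+h)=a+\arctan\frac{s+t\tan h}{1+s\tan h}. \tag{2.6}$$

In particular, $\beta_Q(a)=a+\arctan s$ does not depend on $t$.

**Lemma 2.5** *There are $c_1\ge1$ and $0<\sigma_0\le1/(10c_1)$ such that the following hold for all $\sigma\le\sigma_0$ and all $a$.*

*(i) The random pair $(s,t)$ lies in the square $\Sigma=\{|s|\le c_1\sigma,\ |t-1|\le c_1\sigma\}$ and has density at most $C\sigma^{-2}$.*

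*(ii) For $(s,t)\in\Sigma$ and $|h|\le1/4$, we have $0<\partial_h\beta_Q(a+h)\le2$, and $\partial_t\beta_Q(a+h)$ lies between $h/2$ and $2h$.*

*Proof* Let $E'$ be the matrix of $E$ in the basis $e(a),Je(a)$. It is uniform on a rotated cube in $R^4$, so its density is $(2\sigma)^{-4}$ and its entries are at most $2\sigma$ in absolute value. To first order,

$$s=-(E'_{12}+E'_{21}),\qquad t-1=2(E'_{11}-E'_{22}).$$

Hence $E'\mapsto(s,t-1,E'_{11},E'_{12})$ is a diffeomorphism near zero, and this map does not depend on $a$. The image vector has entries $O(\sigma)$ and density at most $C\sigma^{-4}$. Integrating out its last two entries proves (i).

At $(s,t)=(0,1)$, formula (2.6) gives $\partial_h\beta_Q=1$ and $h^{-1}\partial_t\beta_Q=\sin(2h)/(2h)\in[0.95,1]$. Both expressions extend continuously in $(h,s,t)$ to $h=0$. So (ii) holds when $\sigma_0$ is small. □

### 2.5 Average performance of the algorithm

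**Theorem 2.6** *For every $K$, every $\sigma\le\sigma_0$ and every $\delta>0$,*

$$\mathbb E\,N_{TK}(\delta)\le C\sigma^{-1}\sqrt{\log(2+\sigma/\delta)}.$$

The proof compares two near-optimal points of the curve at which $\rho$ has the same sign. Turning the curve about a point between them lowers one value and does not lower the other. So they remain near-optimal together for only a small set of values of $t$.

*Proof* By (2.1) we may assume $\delta<\sigma$. Put

$$\Lambda=\log(2+\sigma/\delta),\qquad d_0=\delta\sqrt\Lambda/\sigma.$$

Call $\alpha$ *good* if $F_Q(\alpha)\le m_Q+\delta^2$. A *cell* is an interval $[j\delta,(j+1)\delta]$ with $j$ an integer, and it is good if it contains a good point.

For small $\sigma_0$, the map $\theta\mapsto\alpha$ in (2.4) has derivative in $[1/2,2]$, and it commutes with translation by $\pi$. So $N_{TK}(\delta)$ is at most $C$ times the number of good cells meeting $[0,\pi]$. It therefore suffices to fix an interval $W$ consisting of $\lfloor1/(4\delta)\rfloor$ cells, and to show that on the average at most $C\sqrt\Lambda/\sigma$ of them are good.

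Write $\rho_Q(\alpha)=\rho(\alpha,\beta_Q(\alpha))$. This function is 3-Lipschitz by Lemmas 2.4(i) and 2.5(ii).

**1° A measure estimate.** Consider the pairs $(a,\beta)$, where $a$ is an endpoint of a cell in $W$ and $|\beta-a|\le c_1\sigma$. Let $\nu$ be counting measure in $a$ times Lebesgue measure in $\beta$ on these pairs. We claim that

$$\nu\{|\rho|\le x\}\le C\min\{x,\sigma\}/\delta\qquad(x\ge\delta). \tag{2.7}$$

The total mass is at most $C\sigma/\delta$. For the other bound, widen each pair with $|\rho|\le x$ to the segment $[a,a+\delta)\times\{\beta\}$. The resulting set has area $\delta\,\nu\{|\rho|\le x\}$. On it $|\rho|\le2x$, and $\alpha+\beta$ ranges over an interval of bounded length. By Lemma 2.4(ii), each value of $\alpha+\beta$ confines $\beta$ to an interval of length $4x$. The area is thus at most $Cx$, which proves (2.7).

Summing (2.7) over the ranges $2^k\delta\le|\rho|<2^{k+1}\delta$ gives

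$$\int_{|\rho|\ge\delta}\rho^{-2}\,d\nu\le\frac C{\delta^2},\qquad\int_{|\rho|\ge\delta}|\rho|^{-1}\,d\nu\le\frac{C\Lambda}\delta. \tag{2.8}$$

**2° Classification of the cells.** Call a cell *flat* if $|\rho_Q|<6\delta$ at one of its endpoints. By Lemma 2.5(i), the variable $\beta_Q(a)=a+\arctan s$ has density at most $C/\sigma$. So (2.7) bounds the expected number of flat cells in $W$ by $C/\sigma$.

On any other cell $\rho_Q$ has constant sign, and $|\rho_Q|\ge|\rho_Q(a)|/2$ for either endpoint $a$. Call the cell *positive* or *negative* according to this sign.

If $W$ contains a positive good cell, let $\alpha^+$ maximize $\rho_Q$ over the good points of $W$. At most $2d_0/\delta+2$ cells are at distance less than $d_0$ from $\alpha^+$. Every other positive good cell $[a-\delta,a]\subset W$ to the left of $\alpha^+$ causes the following event.

> $\mathcal E_a$: we have $\rho_Q(a)\ge6\delta$, the cell $[a-\delta,a]$ is good, and there is a good point $a+d$ with $d_0\le d\le1/4$ and $\rho_Q(a+d)\ge\rho_Q(a)/2$.

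Cells to the right of $\alpha^+$ cause the mirror image of this event. Negative cells are treated in the same way, using a good point that minimizes $\rho_Q$. It remains to bound the probabilities of these four kinds of events.

**3° Turning the curve.** Fix $a$ and $s$. This fixes $\rho_0=\rho_Q(a)$, which we assume to be at least $6\delta$. We now write the subscript $t$ in place of $Q$. Let $\mathcal T$ be the set of $t$ with $(s,t)\in\Sigma$ for which $\mathcal E_a$ holds. This set is compact by continuity.

Let $t\in\mathcal T$, with witness $d$. We claim that

$$t-\tau\in\mathcal T,\quad0<\tau\le\frac{\rho_0}{4d}\qquad\Longrightarrow\qquad\tau\le\frac{8\delta^2}{\rho_0d}. \tag{2.9}$$

Put $t'=t-\tau$, and let $\alpha'\in[a-\delta,a]$ be good for $t'$. Lemma 2.5(ii) gives $\beta_{t'}(\alpha')\ge\beta_t(\alpha')$. Also $\rho_t(\alpha')\ge\rho_0-3\delta>0$. By Lemma 2.4(iii),

$$m_{t'}+\delta^2\ge F_{t'}(\alpha')\ge F_t(\alpha')\ge m_t.$$

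At $a+d$, the change from $t$ to $t'$ lowers $\beta$ by at least $\tau d/2$ and by at most $2\tau d\le\rho_0/2\le\rho_t(a+d)$. By Lemma 2.4(iii), the slope of $\Phi(a+d,\cdot)$ is at least $\rho_0/2$ almost everywhere on this range. Thus

$$m_{t'}\le F_{t'}(a+d)\le F_t(a+d)-\frac{\rho_0\tau d}4\le m_t+\delta^2-\frac{\rho_0\tau d}4.$$

The last two displays prove (2.9).

If $\mathcal T$ is not empty, cover it greedily. Let $t_1=\max\mathcal T$. Given $t_i$ with witness $d_i$, put $\ell_i=\rho_0/(4d_i)$, and let $t_{i+1}$ be the largest element of $\mathcal T$ not exceeding $t_i-\ell_i$, if there is one. The process stops because $\ell_i\ge\rho_0$. The blocks $(t_i-\ell_i,t_i]$ are disjoint and cover $\mathcal T$.

By (2.9), the part of $\mathcal T$ in block $i$ has measure at most

$$\frac{8\delta^2}{\rho_0d_i}=\frac{32\delta^2}{\rho_0^2}\,\ell_i.$$

The blocks other than the last have total length at most $2c_1\sigma$. For the last block we use $d_i\ge d_0$. Hence

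$$|\mathcal T|\le\frac{64c_1\sigma\delta^2}{\rho_0^2}+\frac{8\delta^2}{\rho_0d_0}. \tag{2.10}$$

The other three events satisfy (2.10) with $\rho_0=|\rho_Q(a)|$. In each case, move $t$ in the direction for which the change of $\beta$ at the witness has sign opposite to $\rho$. The cell lies on the other side of $a$ and has the same sign of $\rho$, so $F$ does not decrease on it. The estimates are then identical, with the greedy covering run in that direction.

**4° Summation.** Integrate (2.10) over $s$, using Lemma 2.5(i) and the substitution $\beta=a+\arctan s$, and sum over $a$. By (2.8), the expected number of events that occur is at most

$$\frac C{\sigma^2}\int_{|\rho|\ge6\delta}\Big(\frac{\sigma\delta^2}{\rho^2}+\frac{\delta^2}{|\rho|d_0}\Big)d\nu\le\frac C\sigma+\frac{C\delta\Lambda}{\sigma^2d_0}.$$

Together with 2°, the expected number of good cells in $W$ is at most

$$C\Big(\frac1\sigma+\frac{d_0}\delta+\frac{\delta\Lambda}{\sigma^2d_0}\Big)\le\frac{C\sqrt\Lambda}\sigma.\qquad\square$$

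We can now state the main result.

**Theorem 2.7** *Let $D$ be any compact convex set whose projection $K$ has an interior point. Let $0<\epsilon\le1$, and let $T$ be as in (1.1) with $0<\sigma\le\sigma_0$. Applied to $TK$, Algorithm A always returns an $\epsilon$-optimal rectangle for $TK$ and never solves more than $C\epsilon^{-1/2}$ subproblems. The expected number of subproblems is at most*

$$C\sigma^{-1}\log^{3/2}(2+\sigma/\sqrt\epsilon).$$

*Proof* By (2.1), the terms of $H_{TK}(\epsilon)$ with $2^{-k}\ge\sigma$ sum to at most $C/\sigma$. There are at most $C\log(2+\sigma/\sqrt\epsilon)$ other terms, and Theorem 2.6 applies to each. Hence

$$\mathbb E\,H_{TK}(\epsilon)\le C\sigma^{-1}\log^{3/2}(2+\sigma/\sqrt\epsilon). \tag{2.11}$$

Now apply Theorem 2.3 to $TK$. □

### 2.6 Lower bound on the number of subproblems

We use the standard device of hiding a small cut where the algorithm has not looked.

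**Theorem 2.8** *Let $\sigma,\epsilon>0$ be below a suitable absolute constant. Consider a possibly randomized algorithm that accesses the set only through subproblems. Suppose that on every planar convex body it returns an $\epsilon$-optimal rectangle with probability at least $2/3$. If $K$ is the unit disc, then for every $T$ in the support of (1.1), the expected number of subproblems it solves on $TK$ is*

$$\Omega\big(\sigma^{-1}\log(1+\sigma/\sqrt\epsilon)\big).$$

*Proof* The set $TK$ is an ellipse with semi-axes $a,b\in[1-2\sigma,1+2\sigma]$. Measuring $\theta$ from an axis, we have

$$A_{TK}(\theta)=4\sqrt{a^2b^2+(a^2-b^2)^2\sin^2\theta\cos^2\theta}\le A^*(1+C\sigma^2\theta^2),$$

where $A^*=4ab$.

For $\theta\in[0,1]$, put $\omega(\theta)=\sigma\theta+\sqrt\epsilon$. Let $K_\theta$ be the ellipse with a cap of depth $c_2\omega(\theta)^2$ and normal $e(\theta)$ cut off. The cut multiplies the width in this direction by at most $1-c_2\omega(\theta)^2/3$. So for a large enough $c_2$, the minimum area for $K_\theta$ is less than $A^*/(1+\epsilon)$. No rectangle is then $\epsilon$-optimal for both $TK$ and $K_\theta$.

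The radius of curvature of the ellipse is bounded below by an absolute constant. Hence the maximizer in direction $e(\theta')$ is cut off only if $|\theta'-\theta|\le c_3\omega(\theta)$ modulo $2\pi$. Outside this arc, the two sets have the same unique maximizers.

Run the algorithm on both sets with the same random choices. The runs agree until a direction in the arc is used. Since each run fails with probability at most $1/3$, the run on $TK$ uses such a direction with probability at least $1/3$.

Choose $\theta_i$ so that $\omega(\theta_i)=\sqrt\epsilon\,(1+4c_3\sigma)^i$ for $i=0,1,\dots$. Then $\theta_{i+1}-\theta_i=4c_3\omega(\theta_i)$. For small $\sigma$ and $\epsilon$, the arcs with $\theta_i\le1$ are therefore disjoint. There are at least $\log(1+\sigma/\sqrt\epsilon)/(4c_3\sigma)$ of them, and each contributes at least $1/3$ to the expected number of subproblems. □

## 3 Minimum-Area Rectangle for the Projection of a Polytope

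### 3.1 Formulation of the problem

Let $D=\{(x,y)\mid A_1x+A_2y\le b\}$ be a polytope with integer data of encoding length $L$. As before, its projection $K$ has an interior point. To work with finite inputs, round each entry of $T$ to $q$ binary places and call the result $\hat T$. We seek an exact minimum-area rectangle around $\hat TK$. In Sections 3.2 and 3.3, the objects of Section 2.2 refer to $\hat TK$.

We use two standard facts [14]. An optimal vertex of a rational linear program over a polytope can be found in polynomial time. Also, each vertex of $D$ is an integer vector divided by an integer, all these integers having absolute value at most $2^{O(L)}$.

The second fact implies that nonparallel edges of $K$ make an angle of at least $2^{-O(L)}$. It also implies that $K$ has diameter at most $2^{O(L)}$ and area at least $2^{-O(L)}$. So the ratio of its largest to its smallest width is at most $2^{O(L)}$.

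For $q\ge6$, the matrix $\hat T$ has condition number at most 2. Hence there is a number $\eta=2^{-c_4L}$ smaller than every angle between nonparallel edges of $\hat TK$.

### 3.2 Bisection method for an exact solution

**Lemma 3.1** *Let $I=[a,b]\subset[-\mu,\mu]$ have rational endpoints and length at most $\eta$. A rational minimizer of $\varphi$ on $I$, together with its value, can be computed with $O(1)$ arithmetic operations from vertex solutions of the subproblems at $a$ and $b$.*

*Proof* The edges of $Z$ are parallel to edges of $\hat TK$, and $\xi(\lambda)$ turns by at most $\eta$ on $I$. So $\xi(\lambda)$ is normal to an edge of $Z$ for at most one $\lambda\in I$. Consequently,

$$w(\xi(\lambda))=\max\{\xi(\lambda)\cdot z(\xi(a)),\ \xi(\lambda)\cdot z(\xi(b))\}\qquad(\lambda\in I).$$

The same holds with $J\xi$ in place of $\xi$.

These two formulas have at most two breakpoints in all, each the solution of a rational linear equation. Between breakpoints the area is a product of two positive sinusoids in $\theta$, so its logarithm is concave in $\theta$. The minimum is therefore attained at $a$, at $b$ or at a breakpoint. This last step is the edge property of [8]. □

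**Algorithm B**

**Step 1** Initialize as in Algorithm A. The key of an interval $I$ is $U(I)$.

**Step 2** Select an entry of the list with the least key. If it is a point $\lambda$, return the circumscribed rectangle with normals $\pm\xi(\lambda)$ and $\pm J\xi(\lambda)$.

**Step 3** If the entry is an interval longer than $\eta$, replace it by its halves. Otherwise replace it by the point $\lambda$ given by Lemma 3.1, with key $\varphi(\lambda)$. Go to Step 2. □

### 3.3 Average performance of the algorithm

**Theorem 3.2** *Let $D$ be any polytope as in Section 3.1, let $0<\sigma\le\sigma_0$, and let $q\ge c_5L$ for a suitable absolute constant $c_5$. Algorithm B always returns a minimum-area rectangle enclosing $\hat TK$. It solves $O(\sigma^{-1}L^{3/2})$ linear programs on the average, and its expected number of bit operations is at most $\sigma^{-1}(L+q)^{O(1)}$.*

*Proof* The depth of bisection is $O(L)$, so the algorithm stops. Some entry always has key at most $\varphi^*$, so the returned point is optimal.

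Each bisected interval satisfies $U(I)\le\varphi^*$ and $\gamma(I)>\eta^2$. By Lemma 2.2, the number of linear programs is at most $CH_{\hat TK}(\eta^2)$.

By the bound on the ratio of widths, replacing $T$ by $\hat T$ changes each width by a relative amount of at most $2^{O(L)-q}$. For large $c_5$ it follows that

$$|\log A_{\hat TK}(\theta)-\log A_{TK}(\theta)|\le\eta^2\qquad\text{for all }\theta.$$

Let $\delta\ge\eta$. An angle within $\delta^2$ of the minimum of $\log A_{\hat TK}$ is then within $3\delta^2$ of the minimum of $\log A_{TK}$. Hence $N_{\hat TK}(\delta)\le2N_{TK}(2\delta)$, and so $H_{\hat TK}(\eta^2)\le CH_{TK}(\eta^2)$. By (2.11), the expectation is $O(\sigma^{-1}L^{3/2})$.

When vertex solutions are used, all endpoints, keys and objectives are rationals with $O(L+q)$ bits. The list has at most $2^{O(L)}$ entries and can be kept in a heap. Each iteration therefore takes time polynomial in $L+q$, and the number of iterations is at most a constant times the number of linear programs. □

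### 3.4 Hardness of the unperturbed problem

The perturbation in Theorem 3.2 cannot be removed unless P = NP. The reduction below adapts the device of Matsui [12], who encodes integrality by contact with a parabola.

**Theorem 3.3** *For a rational polytope $D$ given by inequalities, it is NP-hard to decide whether $A^*\le4$. Unless P = NP, no algorithm finds an $\epsilon$-optimal rectangle in time polynomial in $L$ and $\log(1/\epsilon)$ on all such inputs.*

*Proof* Take a formula in $k$ variables with three literals in each clause. Introduce $u\in[0,1]^k$, represent the literals by $u_j$ and $1-u_j$, and require the literals of each clause to sum to at least one. Put

$$X_j=\sum_{i\le j}3^{i-1}u_i,\qquad M_j=(3^j-1)/2.$$

Introduce further variables $v_1,\dots,v_k$ with

$$\max\{0,\ X_{j-1}-M_{j-1}(1-u_j)\}\le v_j\le M_{j-1}.$$

These constraints define a polytope $\Pi$. It is nonempty, since all $u_j$ may equal $1/2$.

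Let $Y=\sum_j(2\cdot3^{j-1}v_j+9^{j-1}u_j)$. Then $0\le Y\le M_k^2$ on $\Pi$. Averaging the two lower bounds on $v_j$ with weights $1-u_j$ and $u_j$ gives

$$v_j\ge u_jX_{j-1}-M_{j-1}u_j(1-u_j).$$

Since $X_k^2=\sum_j(2\cdot3^{j-1}u_jX_{j-1}+9^{j-1}u_j^2)$, we obtain

$$Y-X_k^2\ge\sum_j3^{j-1}u_j(1-u_j)\ge0. \tag{3.1}$$

A satisfying assignment, with $v_j=u_jX_{j-1}$, gives $Y=X_k^2$. If the formula is unsatisfiable, every point of $\Pi$ has some $u_j\in[1/3,2/3]$, since otherwise rounding $u$ would satisfy all clauses. In that case $Y-X_k^2\ge2/9$ throughout $\Pi$.

Next we map the parabola to the unit circle. Put $\bar X=X_k/M_k$, $\bar Y=Y/M_k^2$, $\kappa=2/(9M_k^2)$ and

$$f(u,v)=\frac{(1-\bar Y,\ 2\bar X)}{1+\bar Y},\qquad\text{so that}\qquad\|f\|^2=1-\frac{4(\bar Y-\bar X^2)}{(1+\bar Y)^2}.$$

Thus $\max_\Pi\|f\|^2$ equals $1$ if the formula is satisfiable, and is at most $1-\kappa$ otherwise. Define

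$$K=\{x\in[-2,2]^2\mid (J^ix)\cdot f(u,v)\le1\ \text{ for all }(u,v)\in\Pi,\ i=0,1,2,3\}.$$

The largest disc in $K$ centered at the origin has radius $R=\min\{2,1/\max_\Pi\|f\|\}$. This is also the minimum of the support function $h_K$ over unit vectors. Since $JK=K$, we have $A(\theta)=4h_K(e(\theta))^2$, and so $A^*=4R^2$. Hence $A^*=4$ for a satisfiable formula, and $A^*\ge4(1+\kappa)$ otherwise.

It remains to represent $K$ as a projection. Write $\Pi=\{\zeta\mid B\zeta\le g\}$. After multiplication by $1+\bar Y$, the condition for index $i$ takes the form

$$a_i(x)\cdot\zeta\le b_i(x)\quad\text{for all }\zeta\in\Pi,$$

where $a_i$ and $b_i$ are affine in $x$. By linear programming duality, this holds exactly when some $y_i\ge0$ satisfies $B^\top y_i=a_i(x)$ and $g\cdot y_i\le b_i(x)$.

For $x\in[-2,2]^2$, Cramer's rule bounds the entries of a basic optimal $y_i$ by an explicit number of polynomial encoding length. Adding these bounds gives a polytope $D$ of polynomial size whose projection is $K$.

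Finally, $\log(1/\kappa)=O(k)$, and the area of a $(\kappa/2)$-optimal rectangle distinguishes the two cases. This proves the second assertion. □

## 4 Remarks

Algorithm A uses neither $\sigma$ nor $T$; it only solves subproblems for the set it is given. Since the constants in Theorem 2.7 do not depend on $D$, the theorem also holds when $D$ is drawn from any distribution independent of $T$. An additive tolerance $\epsilon'$, as used in [11], is obtained by taking $\epsilon=\min\{1,\epsilon'/G_0\}$.

As is usual in smoothed analysis, the average bounds concern the optimum of the perturbed instance. Letting $\sigma$ tend to zero in Theorem 2.8, with $T=\mathrm{Id}$, shows that the unperturbed disc requires $\Omega(\epsilon^{-1/2})$ subproblems. Thus Algorithm A also has the optimal worst-case order.

For $\epsilon\le\sigma^2$, Theorems 2.7 and 2.8 differ by a factor of order $\sqrt{\log(2+\sigma/\sqrt\epsilon)}$. This factor comes from the second integral in (2.8). We do not know whether it can be removed.
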